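# Repeated Dualization in Two-stage Adaptive Linear Optimization: An Exponential Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dualized formulation of a two-stage adaptive linear model is again a two-stage model, and affine policies give the same value in both. We ask whether it can pay to dualize more than once. We consider schemes that alternate, for $t$ rounds, between splitting the primal and the dual uncertainty set into polytopes that cover its extreme points, and then use an affine policy in each resulting cell. For every fixed $t$ and $q\ge2$ we give project scheduling models of size polynomial in $n$ that are solved exactly by $t$ rounds and $O(n^{t-1})$ cells. With fewer rounds, $2^{\Omega(n)}$ cells are needed to improve at all on a single affine policy, whose value is $q$ times the optimum. Polynomial policies of fixed degree do not close the gap when $q$ is large. The hierarchy also holds when the splits must be partitions, with an inverse polynomial margin. Finally, for fixed $t\ge2$, matching a scheme with $K$ cells in only $t$ rounds takes $2^{\Theta(K^{1/(t-1)})}$ cells in the worst case.

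*Key words:* two-stage problems; robust optimization; duality; piecewise affine policies; communication complexity

## 1. Introduction

In a two-stage adaptive optimization model, the wait-and-see decisions may be arbitrary functions of the uncertain parameter. The standard way to make such a model tractable is to restrict these functions to be affine (Ben-Tal et al. 2004). Affine policies are optimal on a simplex but can be far from optimal in general (Bertsimas and Goyal 2012). A common remedy is to divide the uncertainty set and use a separate policy on each part. Examples are finite adaptability (Bertsimas and Caramanis 2010), iterative partitioning (Bertsimas and Dunning 2016, Postek and den Hertog 2016) and the separate treatment of extreme points (Georghiou et al. 2020). El Housni and Goyal (2018) prove limits of this approach for static policies under uncertain constraint coefficients.

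Bertsimas and de Ruiter (2016) showed that a model with fixed continuous recourse and polyhedral uncertainty has an equivalent dualized formulation. It is again a two-stage model, with its own uncertainty set, so these techniques apply to it too. They also proved that affine policies give the same value in both formulations. This common value can be read as a linearization of a bilinear problem (Ardestani-Jaafari and Delage 2021), and Leclère (2026) characterizes when it is exact for all right-hand sides.

It may seem that the only choice is which formulation to solve, since a second dualization leads back to the start. However, one can split the uncertainty set, dualize each subproblem, split the dual uncertainty sets, return to the primal, and so on. Does the second, or the tenth, switch ever help? We are not aware of earlier work on this question. Our contributions are as follows.

1. We show that every additional round of splitting can save an exponential factor. For each $t$, there are series-parallel project networks that $t$ rounds solve exactly with polynomially many cells. Fewer rounds, or $t$ rounds started in the wrong formulation, need exponentially many cells to improve on one affine policy. The resulting loss can be any constant factor.

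2. We show that polynomial policies of fixed degree, in either formulation, cannot replace the missing round.

3. We determine the worst-case cost of limiting the number of rounds. For fixed $t\ge2$, matching an arbitrary scheme with $K$ cells takes $2^{\Theta(K^{1/(t-1)})}$ cells.

The counting of rounds comes from communication complexity (Papadimitriou and Sipser 1984, Nisan and Wigderson 1993). Our descent through a tree and our simulation in few rounds adapt standard arguments from that area and from the depth hierarchy for monotone formulas (Klawe et al. 1984, Karchmer and Wigderson 1990). Those results do not apply directly, because an affine policy can react to all coordinates and need not be close to constant on a cell. Our main step is to show that some cell contains an exact affine copy of a small hard model.

The parts of a split are only required to cover extreme points, and this matters for our upper bounds. For partitions in the usual sense we prove the same hierarchy, but only with an inverse polynomial margin. All results concern the worst case, and we report no computations.

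Section 2 defines the schemes. Section 3 states the hierarchy and gives the constructions, and Section 4 proves the lower bound. Section 5 treats the trade-off between rounds and cells, and Section 6 concludes.

**Notation.** Vectors and matrices are bold, $\boldsymbol e$ is the all-ones vector and $\boldsymbol e_i$ is a unit vector. We write $\mathcal C=\{\boldsymbol u\in\mathbb R^q:\|\boldsymbol u\|_1\le1\}$ and $\mathcal H=[-1,1]^q$.

## 2. Alternating Between the Two Formulations

### 2.1. The Primal and Dualized Formulations

The primal formulation is

$$\min_{\boldsymbol x\in\mathcal X}\ \boldsymbol c^\top\boldsymbol x\quad\text{s.t.}\quad\forall\boldsymbol\zeta\in\mathcal U\ \ \exists\boldsymbol y\ge\boldsymbol 0:\ \boldsymbol{Ax}+\boldsymbol{By}\ge\boldsymbol{R\zeta}+\boldsymbol r,\tag{1}$$

where $\mathcal U=\{\boldsymbol\zeta\ge\boldsymbol 0:\boldsymbol{D\zeta}\le\boldsymbol d\}$ is nonempty and bounded. By Bertsimas and de Ruiter (2016, Theorem 1), it has the same feasible $\boldsymbol x$ as

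$$\min_{\boldsymbol x\in\mathcal X}\ \boldsymbol c^\top\boldsymbol x\quad\text{s.t.}\quad\forall\boldsymbol w\in\mathcal V\ \ \exists\boldsymbol\lambda\ge\boldsymbol 0:\ \boldsymbol w^\top(\boldsymbol{Ax}-\boldsymbol r)\ge\boldsymbol d^\top\boldsymbol\lambda,\ \ \boldsymbol D^\top\boldsymbol\lambda\ge\boldsymbol R^\top\boldsymbol w.\tag{2}$$

Here $\mathcal V=\{\boldsymbol w\ge\boldsymbol 0:\boldsymbol B^\top\boldsymbol w\le\boldsymbol 0,\ \boldsymbol e^\top\boldsymbol w=1\}$, which we assume to be nonempty. By Farkas' lemma, $\boldsymbol x\in\mathcal X$ is feasible if and only if

$$g_{\boldsymbol x}(\boldsymbol\zeta,\boldsymbol w)=\boldsymbol w^\top(\boldsymbol{Ax}-\boldsymbol{R\zeta}-\boldsymbol r)$$

is nonnegative on $\mathcal U\times\mathcal V$. It suffices to check this at pairs of extreme points.

Restricting $\mathcal U$ to a polytope $\mathcal P$ adds rows to $(\boldsymbol D,\boldsymbol d)$. Restricting $\mathcal V$ to a polytope $\mathcal Q$ adds columns to $\boldsymbol B$, because $\boldsymbol e^\top\boldsymbol w=1$ lets us make every inequality homogeneous. Hence each *subproblem* $(\mathcal P,\mathcal Q)$ again has formulations (1) and (2), and we may pass between them freely.

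### 2.2. Schemes and Their Values

A *split* of a polytope is a finite family of nonempty subpolytopes whose union contains all its extreme points. The parts may overlap and may have any number of facets. A split with a single part is allowed.

**Definition 1 (Scheme).** A *$t$-round scheme* is a tree of subproblems of depth $t$ with root $(\mathcal U,\mathcal V)$. In a primal round, each current subproblem $(\mathcal P,\mathcal Q)$ receives children $(\mathcal P_i,\mathcal Q)$, where the $\mathcal P_i$ form a split of $\mathcal P$ that may depend on the subproblem. In a dual round, $\mathcal Q$ is split instead. Primal and dual rounds alternate. The subproblems at depth $t$ are the *cells*.

A $t$-round scheme switches formulation $t-1$ times. Any amount of iterative partitioning within one formulation counts as one round.

**Definition 2 (Certificate).** A *certificate of degree $p\ge1$* for a function on $\mathcal P\times\mathcal Q$ writes it as a finite sum $\sum_ja_j(\boldsymbol\zeta)b_j(\boldsymbol w)$. The $a_j$ and $b_j$ are polynomials of degree at most $p$, nonnegative on $\mathcal P$ and $\mathcal Q$ respectively. For a scheme $\mathcal S$, let $z_p(\mathcal S)$ be the infimum of $\boldsymbol c^\top\boldsymbol x$ over all $\boldsymbol x\in\mathcal X$ for which $g_{\boldsymbol x}$ has such a certificate on every cell.

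Every pair of extreme points of $\mathcal U$ and $\mathcal V$ lies in some cell, so $z_p(\mathcal S)$ is an upper bound on the optimal value. The next lemma relates it to policies. Its affine case is a form of the known equivalences mentioned in the introduction.

**Lemma 1.** *Fix $\boldsymbol x$ and a subproblem. A feasible polynomial policy of degree at most $p$, in either formulation, gives a certificate of degree $p$ for $g_{\boldsymbol x}$. A certificate of degree one gives a feasible affine primal policy.*

*Proof.* We use the data of the subproblem. For the first claim, substitute the policy in the corresponding identity

$$\begin{aligned}g_{\boldsymbol x}&=\boldsymbol w^\top(\boldsymbol{Ax}+\boldsymbol{By}-\boldsymbol{R\zeta}-\boldsymbol r)+\boldsymbol y^\top(-\boldsymbol B^\top\boldsymbol w),\\ g_{\boldsymbol x}&=\big(\boldsymbol w^\top(\boldsymbol{Ax}-\boldsymbol r)-\boldsymbol d^\top\boldsymbol\lambda\big)+\boldsymbol\lambda^\top(\boldsymbol d-\boldsymbol{D\zeta})+\boldsymbol\zeta^\top(\boldsymbol D^\top\boldsymbol\lambda-\boldsymbol R^\top\boldsymbol w).\end{aligned}$$

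For the second claim, write $b_j(\boldsymbol w)=\boldsymbol h_j^\top\boldsymbol w$ on $\mathcal Q$. On $\mathcal P$, the residual $\boldsymbol{Ax}-\boldsymbol{R\zeta}-\boldsymbol r-\sum_ja_j(\boldsymbol\zeta)\boldsymbol h_j$ is a sum of terms $\rho(\boldsymbol\zeta)\boldsymbol h$ with $\rho$ affine and $\boldsymbol h\perp\mathcal Q$. Such a term equals $(\rho+M)\boldsymbol h+M(-\boldsymbol h)$, and for large $M$ it can be added to the certificate. We may therefore assume that the residual is zero. Farkas' lemma gives $\boldsymbol y^j\ge\boldsymbol 0$ with $\boldsymbol h_j+\boldsymbol{By}^j\ge\boldsymbol 0$. The policy $\sum_ja_j(\boldsymbol\zeta)\boldsymbol y^j$ is then feasible. $\square$

Thus $z_1(\mathcal S)$ is the value obtained with one affine policy per cell. It is computed from one affine robust counterpart per cell, linked through $\boldsymbol x$. Policies of degree $p$ give a value of at least $z_p(\mathcal S)$, even if the formulation is chosen cell by cell.

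## 3. Every Additional Round Can Help

### 3.1. A Project Network

Fix integers $t\ge1$ and $n,q\ge2$. Take the complete $n$-ary tree of depth $t$ with root $o$. Its levels of internal nodes are alternately *series* and *parallel*, and the root may be of either type. An internal node $v$ is a project whose children $c$ are carried out in series or in parallel. A leaf $\ell$ has $q$ consecutive stages, and stage $i$ consists of two parallel tasks with delays $\xi_{\ell i}$ and $-\xi_{\ell i}$.

We minimize a scalar bound $x$ on the total delay. For every scenario there must be a $\boldsymbol y$ with

$$\begin{gathered}x\ge y_o,\qquad y_v\ge\sum_cy_c\ \ (v\text{ series}),\qquad y_v\ge y_c\ \ (v\text{ parallel}),\\ y_\ell\ge\sum_iy_{\ell i},\qquad y_{\ell i}\ge\pm\xi_{\ell i}.\end{gathered}\tag{3}$$

The uncertain parameter $\boldsymbol\zeta=(\boldsymbol\alpha,\boldsymbol\xi)$ lies in the nested budget set

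$$\mathcal U=\Big\{\alpha_o=1,\ \ \alpha_v=\sum_c\alpha_c\ (v\text{ series}),\ \ \alpha_c=\alpha_v\ (v\text{ parallel}),\ \ \|\boldsymbol\xi_\ell\|_1\le\alpha_\ell\Big\}.$$

The model has $O(2^qn^t)$ variables and linear constraints, with coefficients in $\{0,\pm1\}$. It takes the form (1) after translating $\boldsymbol\zeta$ and writing the free vector $\boldsymbol y$ as a difference of nonnegative vectors.

To find the dual uncertainty set, let $\beta_v$ be the multiplier of the unique constraint in (3) with $y_v$ on the right. Let $\eta_{\ell i}$ be the difference of the multipliers of $y_{\ell i}\ge\pm\xi_{\ell i}$. For each component of $\boldsymbol y$, the multipliers of the constraints with it on the left sum to the multiplier of the constraint with it on the right. Each level has a single type, so $\boldsymbol e^\top\boldsymbol w$ is a fixed positive multiple of $\beta_o$. After rescaling $\boldsymbol w$ by this constant, we obtain

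$$\mathcal V=\Big\{\beta_o=1,\ \ \beta_c=\beta_v\ (v\text{ series}),\ \ \beta_v=\sum_c\beta_c\ (v\text{ parallel}),\ \ \|\boldsymbol\eta_\ell\|_\infty\le\beta_\ell\Big\}$$

and $g_x=x-\sum_\ell\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell$. These changes of coordinates affect neither splits nor certificates.

At every internal node we have $\alpha_v\beta_v=\sum_c\alpha_c\beta_c$. Hence, on $\mathcal U\times\mathcal V$,

$$\sum_\ell\alpha_\ell\beta_\ell=1\qquad\text{and}\qquad|\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell|\le\alpha_\ell\beta_\ell.\tag{4}$$

Equality is attained at $\boldsymbol\xi_\ell=\alpha_\ell\boldsymbol e_1$ and $\boldsymbol\eta_\ell=\beta_\ell\boldsymbol e$, so the optimal value is $1$. Moreover,

$$q\alpha_\ell\beta_\ell-\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell=\tfrac12\sum_i\big[(\alpha_\ell-\xi_{\ell i})(\beta_\ell+\eta_{\ell i})+(\alpha_\ell+\xi_{\ell i})(\beta_\ell-\eta_{\ell i})\big].\tag{5}$$

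Summing (5) over the leaves shows that a single affine policy achieves $x=q$.

We say that the primal side *owns* the series nodes and the dual side owns the parallel nodes. The weights $\boldsymbol\alpha$ and $\boldsymbol\beta$ are the sequence-form strategies of two players on the tree (von Stengel 1996). An extreme point of $\mathcal U$ or $\mathcal V$ *reaches* the nodes where its weight is one.

For either side, let $\mathcal E_v$ be the set of extreme points of its polytope for the subtree rooted at $v$. If the side owns $v$, this polytope is the convex hull of the $n$ faces on which one child has weight one, so $\mathcal E_v$ is the disjoint union of the $\mathcal E_c$. Otherwise $\mathcal E_v=\prod_c\mathcal E_c$. Thus an extreme point that reaches $v$ reaches exactly one child if its side owns $v$, and all children otherwise. It has a vertex of $\mathcal C$ (primal) or $\mathcal H$ (dual) at each leaf it reaches, and it vanishes on the nodes it does not reach.

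### 3.2. The Hierarchy

**Theorem 1.** *Consider model (3), whose optimal value is $1$.*

*(a) There is a $t$-round scheme that starts with the owner of the root, has at most $2^qn^{t-1}$ cells and satisfies $z_1=1$. Each cell is described by $O(qn)$ additional linear constraints.*

*(b) Let $\mathcal S$ have $t$ rounds and start with the other side, or have fewer than $t$ rounds. If its number of cells satisfies*

$$K<\tfrac14\exp\!\Big(\frac{n}{8\cdot4^q}\Big),\tag{6}$$

*then $z_1(\mathcal S)=q$, and $z_p(\mathcal S)\ge\sqrt q/(4p^{3/2})$ for every $p\ge1$.*

For fixed $t$ and $q$, part (a) gives an exact linear program of size polynomial in $n$. The bound on $z_p$ exceeds the optimal value once $q>16p^3$. The loss can also grow with the size of the model. For fixed $t$, $n\ge256$ and $q=\lfloor\frac14\log_2n\rfloor$, the model and the scheme in (a) still have polynomial size. The schemes in (b) then lose a factor $\Theta(\log n)$ with affine policies unless they have at least $\frac14\exp(\sqrt n/8)$ cells.

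We prove part (a) here and part (b) in Section 4.

*Proof of Theorem 1(a).* Associate with node $v$ the pair of faces $\mathcal U\cap\{\alpha_v=1\}$ and $\mathcal V\cap\{\beta_v=1\}$. The owner of $v$ can split its face into the $n$ faces associated with the children, while the other face stays the same. After $t-1$ rounds we have one subproblem for each node $v$ of depth $t-1$. By (4), on this subproblem

$$g_1=\sum_{\ell\text{ child of }v}\big(\alpha_\ell\beta_\ell-\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell\big).$$

If $v$ is series, the last round has two parts, one for each $\sigma\in\{\pm1\}$. The part imposes $\sigma\boldsymbol\xi_\ell\ge\boldsymbol 0$ for all children $\ell$. On it we have the certificate

$$\alpha_\ell\beta_\ell-\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell=(\alpha_\ell-\sigma\boldsymbol e^\top\boldsymbol\xi_\ell)\beta_\ell+\sum_i\sigma\xi_{\ell i}(\beta_\ell-\sigma\eta_{\ell i}).$$

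If $v$ is parallel, the last round has one part for each $\boldsymbol\sigma\in\{\pm1\}^q$. The part imposes $\boldsymbol\eta_\ell=\beta_\ell\boldsymbol\sigma$ for all children $\ell$, and each term equals $(\alpha_\ell-\boldsymbol\sigma^\top\boldsymbol\xi_\ell)\beta_\ell$. In both cases the parts form a split, because an extreme point of the owner's face reaches only one child. $\square$

### 3.3. Partitions

The scheme above discards points that are not extreme. If every split must be a partition, the hierarchy remains strict.

**Proposition 1.** *Let $q=2$. There is a $t$-round scheme for (3) with $2n^t$ cells, in which every split is a polyhedral partition, such that $z_1\le2-n^{-t}$.*

*Proof.* Start at the root. The owner of the current node partitions its polytope according to which child has the largest weight, and we move to that child. On arriving at a leaf $\ell$, we have bounds $\alpha_\ell\ge\underline\alpha>0$ and $\beta_\ell\ge\underline\beta>0$ with $\underline\alpha\,\underline\beta=n^{-t}$.

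In the last round, the owner also cuts by the sign of $\xi_{\ell1}$ (primal) or of $\eta_{\ell1}-\eta_{\ell2}$ (dual). Its three coordinates at $\ell$ then lie in the cone over a triangle contained in $\mathcal C$ or $\mathcal H$. They are a combination of the three generators of this cone with nonnegative linear coefficients. Substituting this combination gives a certificate of degree one for $\alpha_\ell\beta_\ell-\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell$. By (4),

$$g_{2-n^{-t}}=\sum_{\ell'\ne\ell}\big(2\alpha_{\ell'}\beta_{\ell'}-\boldsymbol\xi_{\ell'}^\top\boldsymbol\eta_{\ell'}\big)+\big(\alpha_\ell\beta_\ell-\boldsymbol\xi_\ell^\top\boldsymbol\eta_\ell\big)+(\alpha_\ell-\underline\alpha)\beta_\ell+\underline\alpha(\beta_\ell-\underline\beta),$$

and (5) handles the first sum. $\square$

In particular, take $\mathcal X=\{x\ge2-n^{-t}\}$ and minimize the scaled tardiness $n^t(x-2)+1$. The partition scheme attains the optimal value $0$. With affine policies, every scheme covered by Theorem 1(b) returns $1$.

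## 4. The Lower Bound

We say that $\mathcal P\subseteq\mathcal U$ *spans* a leaf $\ell$ if there is an affine map $\phi:\mathcal C\to\mathcal P$ such that $\phi(\boldsymbol u)$ has $\alpha_\ell=1$ and $\boldsymbol\xi_\ell=\boldsymbol u$. Likewise, $\mathcal Q\subseteq\mathcal V$ spans $\ell$ if there is an affine map $\psi:\mathcal H\to\mathcal Q$ such that $\psi(\boldsymbol\sigma)$ has $\beta_\ell=1$ and $\boldsymbol\eta_\ell=\boldsymbol\sigma$. If both span $\ell$, then (4) gives

$$g_x(\phi(\boldsymbol u),\psi(\boldsymbol\sigma))=x-\boldsymbol u^\top\boldsymbol\sigma.\tag{7}$$

The subproblem then contains an affine copy of the model with a single leaf.

**Theorem 2.** *Under the assumptions of Theorem 1(b), the two polytopes of some cell span a common leaf.*

We first show that a polytope with many extreme points of its side spans many leaves. We then locate the cell, and finally analyze (7).

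### 4.1. Large Sets Span Most Leaves

A *class* is the set of all extreme points of $\mathcal U$ with a given $\boldsymbol\alpha$, or of $\mathcal V$ with a given $\boldsymbol\beta$. Its members reach the same leaves. A uniformly random member has independent uniform vertices at these leaves.

**Lemma 2.** *If a subpolytope of $\mathcal U$ or $\mathcal V$ contains a fraction $\delta>0$ of a class, then it spans all but at most $4^q\ln(1/\delta)$ of the leaves reached by the class.*

*Proof.* Let $L$ be the number of reached leaves that are not spanned.

*Primal side.* Draw $\boldsymbol\zeta,\boldsymbol\zeta'$ independently and uniformly from the class, and condition on their midpoint $\bar{\boldsymbol\zeta}$. The pairs $(\boldsymbol\xi_\ell,\boldsymbol\xi'_\ell)$ remain independent over the leaves. At a reached leaf with $\bar{\boldsymbol\xi}_\ell=\boldsymbol 0$, the pair is $\{\boldsymbol e_i,-\boldsymbol e_i\}$ for a uniformly random axis $i$.

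Suppose that, at such a leaf, every axis $i$ is realized by some pair of class members in $\mathcal P$ with midpoint $\bar{\boldsymbol\zeta}$. Let $\boldsymbol\zeta^i$ be the member with $\boldsymbol\xi_\ell=\boldsymbol e_i$. The map

$$\phi(\boldsymbol u)=\bar{\boldsymbol\zeta}+\sum_iu_i(\boldsymbol\zeta^i-\bar{\boldsymbol\zeta})$$

sends every vertex of $\mathcal C$ into $\mathcal P$ and shows that $\ell$ is spanned.

Hence each unspanned reached leaf with $\bar{\boldsymbol\xi}_\ell=\boldsymbol 0$ has a forbidden axis. If there are $Z$ such leaves, both points lie in $\mathcal P$ with conditional probability at most $(1-1/q)^Z$. Since $Z$ is binomial with parameters $L$ and $1/(2q)$, we get $\delta^2\le(1-1/(2q^2))^L$. Thus $L\le4q^2\ln(1/\delta)\le4^q\ln(1/\delta)$.

*Dual side.* We use the classical box argument for dense hypergraphs (Erdős 1964). Write a class member as $(\boldsymbol h_1,\dots,\boldsymbol h_q)$, where block $\boldsymbol h_i$ lists the signs $\eta_{\ell i}$ of all reached leaves. Draw two independent uniform copies $\boldsymbol h_i^+,\boldsymbol h_i^-$ of each block. All $2^q$ combinations lie in $\mathcal Q$ with probability at least $\delta^{2^q}$. To see this, duplicate the blocks one at a time. Each step replaces a probability $\mathbb E\pi$ by $\mathbb E\pi^2\ge(\mathbb E\pi)^2$, where $\pi$ is the conditional probability given the other blocks.

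When this event occurs, $\mathcal Q$ contains the product of the $q$ segments $[\boldsymbol h_i^-,\boldsymbol h_i^+]$. If the two copies of every block differ at $\ell$, this box projects bijectively onto $\mathcal H$ at $\ell$, so $\ell$ is spanned. The copies differ in this way with probability $2^{-q}$, independently over the leaves. Hence $\delta^{2^q}\le(1-2^{-q})^L$, which gives $L\le4^q\ln(1/\delta)$. $\square$

### 4.2. Finding the Cell

*Proof of Theorem 2.* By adding rounds with trivial splits, we may assume that there are exactly $t$ rounds and that the first belongs to the side that does not own the root. Round $j+1$ then belongs to the side that does not own the nodes of depth $j$. Put $k=\ln(4K)$ and $s=4^qk$. By (6), $16k\le s<n/8$.

Call an extreme point of $\mathcal U$ or $\mathcal V$ *regular* unless it lies in a polytope of some cell that contains less than a fraction $1/(4K)$ of its class. At least three quarters of each class is regular. Lemma 2 gives the following property.

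> (R) If a polytope of a cell contains a regular point, it spans all but at most $s$ of the leaves reached by that point.

For a polytope $\mathcal P$ on either side, consider the regular points in $\mathcal P$ that reach $v$. Let $\delta_v(\mathcal P)$ be the fraction of $\mathcal E_v$ formed by their restrictions to the subtree of $v$. The description of $\mathcal E_v$ gives

$$\delta_v(\mathcal P)=\frac1n\sum_c\delta_c(\mathcal P)\ \text{ if the side owns }v,\qquad\delta_v(\mathcal P)\le\prod_c\delta_c(\mathcal P)\ \text{ otherwise}.\tag{8}$$

Every split in the scheme has at most $K$ parts, so some part retains at least a fraction $1/K$ of $\delta_v$.

For $j=0,\dots,t-1$ we construct a subproblem of depth $j$ and a node $v$ of depth $j$. Let $\mathcal O$ be the subproblem's polytope on the side that owns $v$, and let $\mathcal N$ be its other polytope. We maintain two properties:

1. $\delta_v(\mathcal O)\ge3/4$ and $\delta_v(\mathcal N)\ge1/2$.
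2. If $j=t-1$, then $\mathcal O$ spans at least half of the children of $v$.

Both hold for $j=0$, since $\mathcal U$ and $\mathcal V$ span every leaf by Lemma 2.

Let $j\le t-2$. The next round splits $\mathcal N$, and we choose a part $\mathcal N'$ with $\delta_v(\mathcal N')\ge1/(2K)\ge e^{-k}$. By (8), at least $n/2$ children satisfy $\delta_c(\mathcal O)\ge1/2$. Also by (8), at most $k/\ln(4/3)\le4k$ children satisfy $\delta_c(\mathcal N')<3/4$. We exclude the latter.

If $j=t-2$, we also exclude each child $c$ for which $\mathcal N'$ spans fewer than half of the leaves below $c$. Let $\nu$ be the number of these children. The last round does not split $\mathcal N'$, so (R) applies to it. On the side of $\mathcal N'$, a uniform element of $\mathcal E_v$ reaches one leaf below each child, uniformly and independently. Let $Z$ be the number of these leaves that $\mathcal N'$ does not span. By (R) and Markov's inequality,

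$$e^{-k}\le\delta_v(\mathcal N')\le\Pr(Z\le s)\le2^s\,\mathbb E\,2^{-Z}\le2^s(3/4)^\nu.$$

Hence $\nu\le4k+\frac52s$.

In total we exclude at most $8k+\frac52s\le3s<n/2$ children, so some child $c$ with $\delta_c(\mathcal O)\ge1/2$ remains. The side of $\mathcal N'$ owns $c$. Both properties therefore hold at depth $j+1$, with $\mathcal N'$ and $\mathcal O$ in the roles of $\mathcal O$ and $\mathcal N$.

At depth $t-1$, the last round splits $\mathcal N$. Choose a part that contains a regular point reaching $v$. This point reaches all $n$ children of $v$, so by (R) the part spans more than half of them. By property 2, it spans a leaf that $\mathcal O$ also spans. $\square$

### 4.3. A Single Leaf

The affine case of the next lemma is a known example, see e.g. Leclère (2026, Example 2). For higher degrees we use three classical facts.

- A polynomial $b$ of degree at most $p$ on $\{\pm1\}^q$ satisfies $(\mathbb Eb^2)^{1/2}\le e^p\,\mathbb E|b|$ under the uniform distribution (O'Donnell 2014, Theorem 9.22).
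- A nonnegative trigonometric polynomial of degree at most $p$ equals $|F(e^{\mathrm i\theta})|^2$ for a complex polynomial $F$ of degree at most $p$ (the Fejér–Riesz theorem).
- A complex polynomial $F$ of degree at most $p$ satisfies $\max|F'|\le p\max|F|$, with both maxima over the unit circle (Bernstein's inequality).

**Lemma 3.** *If $x-\boldsymbol u^\top\boldsymbol\sigma$ has a certificate of degree $p$ on $\mathcal C\times\mathcal H$, then $x\ge\sqrt q/(4p^{3/2})$. If $p=1$, then $x\ge q$.*

*Proof.* Let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^q$. Drop the terms with $\mathbb Eb_j=0$, which vanish on these points, and scale the others so that $\mathbb Eb_j=1$. Put $\boldsymbol\mu_j=\mathbb E[b_j\boldsymbol\sigma]$. Averaging the certificate against $1$ and against $\boldsymbol\sigma$ gives $\sum_ja_j(\boldsymbol u)=x$ and $\sum_ja_j(\boldsymbol u)\boldsymbol\mu_j=-\boldsymbol u$. Differentiating at the origin yields

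$$\sum_j\partial_ia_j(\boldsymbol 0)\,\mu_{ji}=-1,\qquad i=1,\dots,q.\tag{9}$$

If $p=1$, nonnegativity gives $\|\boldsymbol\mu_j\|_1\le1$ and $|\partial_ia_j(\boldsymbol 0)|\le a_j(\boldsymbol 0)$. Summing (9) over $i$ gives $q\le\sum_ja_j(\boldsymbol 0)=x$.

For general $p$, the inequalities of Jensen and Cauchy–Schwarz give

$$e^{\|\boldsymbol\mu_j\|_2^2/2}\le\mathbb E\big[b_j\,e^{\boldsymbol\mu_j^\top\boldsymbol\sigma/2}\big]\le e^p\big(\mathbb Ee^{\boldsymbol\mu_j^\top\boldsymbol\sigma}\big)^{1/2}\le e^{p+\|\boldsymbol\mu_j\|_2^2/4},$$

so $\|\boldsymbol\mu_j\|_2^2\le4p$.

Fix $i$ and write $a_j(\boldsymbol e_i\sin\theta)=|F_j(e^{\mathrm i\theta})|^2$. The vector $(F_j)_j$ has Euclidean norm $\sqrt x$ on the unit circle. Bernstein's inequality, applied to its inner product with an arbitrary unit vector, gives $\sum_j|F_j'(1)|^2\le p^2x$. We also have $|\partial_ia_j(\boldsymbol 0)|\le2\sqrt{a_j(\boldsymbol 0)}\,|F_j'(1)|$. Applying Cauchy–Schwarz to (9) gives

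$$1\le4p^2x\sum_ja_j(\boldsymbol 0)\mu_{ji}^2.$$

Summing over $i$ gives $q\le16p^3x^2$. $\square$

*Proof of Theorem 1(b).* Take the cell from Theorem 2. Composing a certificate on this cell with $\phi$ and $\psi$ preserves nonnegativity and does not raise the degree. By (7), Lemma 3 gives both lower bounds. Finally, $z_1(\mathcal S)\le q$ by (5). $\square$

## 5. The Trade-off Between Rounds and Cells

Let $\Phi(K,t)$ be the least $N$ with the following property. For every model (1) and every scheme $\mathcal S$ with at most $K$ cells and any number of rounds, some $t$-round scheme $\mathcal S'$ with at most $N$ cells satisfies $z_1(\mathcal S')\le z_1(\mathcal S)$. The scheme $\mathcal S'$ may start in either formulation.

**Theorem 3.** *Let $K\ge8$. Then $\Phi(K,1)=\infty$, and for $t\ge2$,*

$$\tfrac14\exp\!\Big(\tfrac1{128}\big\lfloor(K/8)^{1/(t-1)}\big\rfloor\Big)\ \le\ \Phi(K,t)\ \le\ 8^{(t-1)\lceil K^{1/(t-1)}\rceil}.$$

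*Proof of the lower bounds.* Take two copies of (3) with $q=2$, one with a series root and one with a parallel root, and let them share $x$. The primal uncertainty set is $\mathcal U^1\times\mathcal U^2$. The recourse matrix is block diagonal, so the dual uncertainty set is the convex hull of two faces $\mathcal V^1$ and $\mathcal V^2$. Split it into these faces and apply Theorem 1(a) to each copy, inserting trivial rounds where needed. This gives $z_1=1$ with at most $8n^{t-1}$ cells.

Now take any $t$-round scheme, and choose the copy $i$ whose root is not owned by the starting side. Intersect all primal polytopes with the face obtained by fixing the other copy at an extreme point. Intersect all dual polytopes with $\mathcal V^i$, and discard empty subproblems. Splits remain splits, since the extreme points of a face of a polytope are extreme points of that polytope. We obtain a scheme for copy $i$ with no more cells, and certificates restrict to it.

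By Theorem 1(b), the value $1$ requires at least $\frac14\exp(n/128)$ cells. For $t=1$, let $n\to\infty$. For $t\ge2$, take $n=\lfloor(K/8)^{1/(t-1)}\rfloor$. The bound is trivial if this number is $1$. $\square$

*Proof of the upper bound.* Let each extreme point of $\mathcal U$ choose a part in every primal split of $\mathcal S$, taking one that contains it whenever possible. Do the same for $\mathcal V$. A pair of extreme points then follows a path to a cell that contains it.

Replace multiway choices by sequences of binary choices of the same side, so that the cells are the leaves of a binary tree. A point *allows* a node of this tree if its own choices agree with the path to that node. A pair passes through a node exactly when both points allow it.

Put $m=\lceil K^{1/(t-1)}\rceil$. For an integer $h\ge1$, any set of at most $mh$ cells can be divided into at most $2m$ groups of size at most $h$, as follows. While more than $h$ cells remain, descend from the root, always to a child with the most remaining cells below it. Stop at the first node with at most $h$ remaining cells below it. There are more than $h/2$ of these. Mark the node and remove them as a group. At the end, mark the root and let the rest be the last group. Each cell of the set belongs to the group of its earliest marked ancestor.

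Let $G_0$ be the set of all cells. For $j=1,\dots,t-1$, divide $G_{j-1}$ with $h=m^{t-1-j}$, and let $G_j$ be the group that contains the cell of the pair. Then $G_{t-1}$ is a single cell. The two sides now take turns. In round $j$, the active side announces:

- the group $G_{j-1}$, if $j\ge2$;
- which marked nodes of the division of $G_{j-1}$ its point allows, if $j\le t-1$.

It can determine $G_{j-1}$ from its own point and the previous announcement, by finding the earliest marked node that both points allow. There are at most $(2m\cdot2^{2m})^{t-1}\le8^{m(t-1)}$ complete records of announcements.

Each announcement depends only on the active side's point and the earlier announcements. The pairs that share a partial record therefore form a product set. The convex hulls of the factors of the nonempty product sets define a $t$-round scheme $\mathcal S'$. Each of its cells lies inside the corresponding cell $G_{t-1}$ of $\mathcal S$ and inherits its certificate. $\square$

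For fixed $t\ge2$, Theorem 3 gives $\Phi(K,t)=2^{\Theta(K^{1/(t-1)})}$. It also shows how many rounds are needed to keep the number of cells quasi-polynomial. With $t-1=\lceil\ln K/\ln\ln K\rceil$, the upper bound is $\exp(O(\ln^2K))$. Conversely, any bound of the form $\exp((\ln K)^{O(1)})$ forces $t=\Omega(\ln K/\ln\ln K)$.

## 6. Concluding Remarks

Dualization leaves the value of affine policies unchanged, but it changes which set can be split. Combined with splitting, it gives an infinite hierarchy with exponential gaps between consecutive levels. A splitting method that stays in one formulation, or switches a bounded number of times, can be exponentially larger than one that switches freely, however its splits are chosen.

These are results about splitting methods. The networks of Section 3 are easy to solve by other means, for example by letting the policy depend on $|\xi_{\ell i}|$. We leave open whether partitions give a hierarchy with a constant ratio without the shift of the objective used in Section 3.3. We also do not address how an algorithm should decide when to switch.
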